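\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\Pol}{{\cal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Many-colorings of finite grids: lower bounds for \\ Gallai similarity numbers of all but finitely many shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\parindent 0 cm
The Gallai similarity number $\Sigma(A,c)$ is the least size of a grid in which every $c$-coloring has a monochromatic set similar to $A$. Behrend's construction gives strong lower bounds when rotations are not allowed, but it does not apply to rotated triangles or rectangles. We prove that for every $\eps>0$, with finitely many exceptions up to similarity, every finite planar set $A$ of at least three points has the following property: for all large $N$, the plane can be colored with at most $N^\eps$ colors so that no similar copy of $A$ of diameter between $1$ and $N$ is monochromatic. Hence all but finitely many such shapes are avoided by $m^{2-\eps}$ points of a large $m\times m$ grid, and for every $K$ all but finitely many of the lattice shapes among them satisfy $\Sigma(A,c)\geq c^K$ for large $c$. For $1\times k$ rectangles we obtain $\Sigma\geq c^{\log_2 k-o(1)}$. The same coloring gives solution-free subsets of $\{1,\dots,N\}$ of size $N^{1-\eps}$ for almost all translation-invariant linear equations in any fixed number of at least three unknowns. The exceptions depend on $\eps$ or $K$. The square, the isosceles right triangle and the equilateral triangle remain undecided.
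\vspace{1mm}

{\bf M.S.C.-Classification}: 05D10, 11B30, 52C10, 28A80
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

If the integers are colored with finitely many colors, then one color contains arbitrarily long arithmetic progressions. This is van der Waerden's theorem \cite{vdW}. Its version in several dimensions is due to Gallai, see Rado \cite{Rado} and Witt \cite{Witt}. A {\bf homothetic} copy of $A\subset\Z^n$ is a set $dA+y$, where $y\in\Z^n$ and $d$ is a positive integer.

\begin{theo}[Gallai]
For every finite $A\subset\Z^n$ and every $c$ there is an $m$ such that each $c$-coloring of $\{0,\dots,m-1\}^n$ has a monochromatic homothetic copy of $A$.
\end{theo}

Following Dumitru and Prunescu \cite{DP}, we call the least such $m$ the {\bf Gallai Homothety Number} $\Gamma(A,c)$. A {\bf similar} copy of $A$ is its image under a rotation, a dilation and a translation. If similar copies are accepted, the least $m$ is the {\bf Gallai Similarity Number} $\Sigma(A,c)$. Several of these numbers are computed in \cite{DP} for two colors. For example, the rectangles $R_k=\{0,1\}\times\{0,k\}$ have $\Sigma(R_k,2)=8,13,15$ for $k=2,3,4$. Here we fix $A$ and ask how fast $\Sigma(A,c)$ grows with $c$.

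For homothety, Behrend's construction \cite{Be} shows that $\Gamma(A,c)$ grows faster than every power of $c$ as soon as $|A|\geq3$. One writes the points in a large base and keeps those whose digit vectors lie on one sphere. For planar similarity the digits are complex numbers, and a copy of $A$ lies on a complex line. A complex line meets a sphere in a whole circle. So this argument says nothing about sets which lie on a circle, and these include all non-degenerate triangles and all rectangles.

The problem is usually stated in terms of density. Let $S_m=\{0,\dots,m-1\}^2$, and let $r(A,m)$ be the largest size of a subset of $S_m$ without a similar copy of $A$. Questions of this kind are surveyed in \cite{JNNS}. For the isosceles right triangle, K\'arolyi and Solymosi \cite{KS} proved $r(A,m)=\Omega(m^{1.3})$, and Korsky \cite{Ko} reached every exponent below $2\log_53=1.365\ldots$ The best upper bound has the form $m^{2-o(1)}$ and follows from the corners theorem of Jaber, Liu, Lovett, Ostuni and Sawhney \cite{JLLOS}. For simplices with few vertices compared with the dimension, Lott, Magyar and Ponagandla \cite{LMP} proved a power-saving upper bound, so that $\Sigma(A,c)$ is polynomial in $c$ in that case.

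Our main result, Theorem \ref{th:plane} with Corollary \ref{cor:grid}, says that in the plane almost nothing is lost by allowing rotations, except possibly for finitely many shapes.

\medskip
{\it For every $\eps>0$, all but finitely many similarity classes of finite planar sets $A$ with $|A|\geq3$ satisfy $r(A,m)\geq m^{2-\eps}$ for all large $m$. For every $K$, all but finitely many classes of such sets in $\Z^2$ satisfy $\Sigma(A,c)\geq c^K$ for all large $c$.}
\medskip

For nearly flat triangles one can get this by perturbing Behrend's sets. The theorem also applies to triangles arbitrarily close to the equilateral one, and to shapes which fit in no lattice. For lattice triangles and rectangles, Section \ref{sec:rect} gives explicit exponents.

The proof also bears on a question of Ruzsa \cite{Ru}. Consider an equation $a_1x_1+\dots+a_kx_k=0$ whose integer coefficients sum to zero, while no non-empty proper subfamily does. Is there always a subset of $\{1,\dots,N\}$ of size $N^{1-o(1)}$ with only constant solutions? Behrend's method gives one when a single coefficient has the sign opposite to all the others. Shapira \cite{Sh} obtained such sets for almost all systems of about $k-\sqrt{2k}$ equations. In Theorem \ref{th:eq} we get $N^{1-\eps}$, for each fixed $\eps$, for almost all single equations, whatever the signs.

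The method can be described as follows. Copies of the triangle $\{0,1,\lambda\}\subset\C$ are the non-constant solutions of $y=(1-\lambda)x_0+\lambda x_1$. Suppose that $\lambda$ is not a root of any integer polynomial with small degree and small coefficients. Then a few colors are enough to make $\lambda$ behave like an indeterminate. For an indeterminate we may substitute a real number between $0$ and $1$, and the equation becomes convex. Spheres and carry-free digits come from Behrend and from Salem and Spencer \cite{SS}, and random maps to a torus from Green and Wolf \cite{GW}. Sets of polynomial values in $\lambda$ were used by Elekes and Erd\H{o}s \cite{EE} for the opposite purpose of producing many similar copies.

The list of exceptions grows as $\eps$ decreases, and every lattice triangle eventually enters it. So we do not prove $r(A,m)=m^{2-o(1)}$ for any fixed non-degenerate lattice triangle, and we do not answer Ruzsa's question for any fixed equation. We obtain nothing new for the square, the isosceles right triangle or the equilateral triangle.

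{\bf Open question 1}: {\it Is $\Sigma(A,c)$ bounded by a polynomial in $c$ for some triangle $A\subset\Z^2$?}

{\bf Open question 2}: {\it Is $r(A,m)=m^{2-o(1)}$ for some non-degenerate triangle $A\subset\Z^2$?}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Linear problems}\label{sec:linear}

{\it What remains of Behrend's argument when the coefficients of the equation are indeterminates?} The usual argument rests on one identity. If $\omega_0,\dots,\omega_s$ are positive numbers with sum $1$, and $u,w_0,\dots,w_s$ are vectors in a Euclidean space, then
\begin{equation}\label{eq:convex}
\sum_j\omega_j|w_j|^2=\sum_j\omega_j\big(|u+w_j|^2-|u|^2\big)-2\Big\langle u,\sum_j\omega_jw_j\Big\rangle .
\end{equation}
So if $u$ is the weighted mean of the vectors $u+w_j$, and all these vectors have the same length as $u$, then they coincide. We will apply (\ref{eq:convex}) at many real values of the indeterminates at once.

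Fix integers $s,D\geq1$. Let $t=(t_1,\dots,t_s)$ be indeterminates and put $t_0=1-t_1-\dots-t_s$. Let $\Pol_D$ be the space of real polynomials in $t$ of total degree at most $D$. Its monomials are written $t^\alpha$, with $|\alpha|\leq D$. The dimensions
$$M=\dim\Pol_D=\binom{D+s}{s},\qquad M'=\dim\Pol_{D-1}=\frac{D}{D+s}\,M$$
satisfy $M\geq2$ and
\begin{equation}\label{eq:boundary}
M-M'\leq sM/D .
\end{equation}
We denote by $\|P\|$ the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative, and $\sum_{j=0}^s\|t_j\|=2s+1$.

No non-zero polynomial vanishes on the open simplex $\{t_0,\dots,t_s>0\}\subset\R^s$. Hence this simplex contains points $\tau_1,\dots,\tau_{M'}$ whose evaluations form a basis of the dual space of $\Pol_{D-1}$. Let $Q_1,\dots,Q_{M'}\in\Pol_{D-1}$ be the dual basis, so that $Q_\nu$ equals $1$ at $\tau_\nu$ and $0$ at the other points. Let $Q_{M'+1},\dots,Q_M$ be a basis of the space of polynomials in $\Pol_D$ which vanish at all the points $\tau_\nu$. Every $P\in\Pol_D$ has a unique expansion
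$$P=\sum_{\nu=1}^Mb_\nu(P)\,Q_\nu,\qquad\text{with } b_\nu(P)=P(\tau_\nu)\text{ for }\nu\leq M'.$$
We call a number $B\geq\max(M,s+2)$ {\bf admissible} if
$$\|Q_\nu\|\leq B,\qquad t_j(\tau_\nu)\geq1/B,\qquad\sum_\nu|b_\nu(P)|\leq B\|P\|$$
for all indices, including $j=0$, and all $P\in\Pol_D$. Every sufficiently large $B$ is admissible. All these choices depend only on $s$ and $D$.

\begin{lemma}\label{lemma:linear}
Let $B$ be admissible and $0<\delta\leq1$. Let $U,U_0,\dots,U_s$ be linear maps from $\Pol_D$ to a Euclidean space, and put $W_j=U_j-U$. Suppose that:
\begin{enumerate}
\item $|U(t^\alpha)|\leq1$ for $|\alpha|\leq D$;
\item $\big|\sum_{j=0}^sW_j(t_jt^\alpha)\big|\leq\delta$ for $|\alpha|<D$;
\item $|W_j(Q_\nu)|\leq\delta$ for all $j$ and all $\nu>M'$;
\item $|U_j(Q_\nu)|^2-|U(Q_\nu)|^2\leq\delta$ for all $j$ and all $\nu\leq M'$.
\end{enumerate}
Then $\sum_{|\alpha|\leq D}|W_j(t^\alpha)|^2\leq B^{10}\delta$ for every $j$.
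\end{lemma}

{\bf Proof}: Fix $\nu\leq M'$ and put $\omega_j=t_j(\tau_\nu)$, $u=U(Q_\nu)$ and $w_j=W_j(Q_\nu)$. The $\omega_j$ have sum $1$. The first two assumptions give $|u|\leq B$ and $|\sum_jW_j(t_jQ_\nu)|\leq B\delta$. By evaluating at the points $\tau_\mu$ we find
$$t_jQ_\nu=\omega_jQ_\nu+\sum_{\mu>M'}b_\mu(t_jQ_\nu)\,Q_\mu ,$$
where the coefficients in the last sum have total absolute value at most $B^2\|t_j\|$. The third assumption now gives
$$\Big|\sum_j\omega_jw_j\Big|\leq B\delta+(2s+1)B^2\delta\leq2B^3\delta .$$
By (\ref{eq:convex}) and the fourth assumption, $\sum_j\omega_j|w_j|^2\leq\delta+4B^4\delta\leq B^6\delta$, because $B\geq3$. Since $\omega_j\geq1/B$, we get $|W_j(Q_\nu)|^2\leq B^7\delta$.

The same bound holds for $\nu>M'$ by the third assumption. Expanding a monomial in the basis $(Q_\nu)$ gives $|W_j(t^\alpha)|^2\leq B^9\delta$. There are $M\leq B$ monomials. \qed

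\medskip
Only the third assumption asks that whole vectors agree with high precision. By (\ref{eq:boundary}) it concerns a fraction at most $s/D$ of the basis. This is why few colors will suffice.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Monochromatic subsets}\label{sec:mono}

Let $\lambda=(\lambda_1,\dots,\lambda_s)\in\C^s$ and $\lambda_0=1-\lambda_1-\dots-\lambda_s$. {\it We want to color $\C$ so that the equation $y=\lambda_0x_0+\dots+\lambda_sx_s$ has no monochromatic solution in a long range of scales.} We call a coloring {\bf $(N,\rho)$-good for $\lambda$} if, whenever $y,x_0,\dots,x_s$ have the same color and
$$\Big|y-\sum_{j=0}^s\lambda_jx_j\Big|\leq\rho,$$
none of the distances $|x_j-y|$ lies in $[1,N]$.

Fix an admissible $B$ and an integer $L\geq\max(100,B)$. Let ${\cal F}(D,L)$ be the finite set of non-zero polynomials in $\Pol_D$ whose coefficients are integers of absolute value less than $L$. Put
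$$\eta=\min_{P\in{\cal F}(D,L)}|P(\lambda)|,\qquad\Lambda=\max_{|\alpha|\leq D}|\lambda^\alpha| .$$
Then $\eta\leq1\leq\Lambda$. In the next two lemmas we assume that $\eta>0$. For $N\geq1$ we set
$$R=\frac{(2L)^M}{\eta},\qquad J=20+\left\lceil\frac{8\log(N\Lambda/\eta)}{M\log L}\right\rceil .$$
For $w\in\C$, let $\psi(w)$ be the largest distance to $\Z$ among the $M$ numbers $\re(\lambda^\alpha w)$, $|\alpha|\leq D$.

\begin{lemma}\label{lemma:random}
There are $\xi_1,\dots,\xi_J\in\C$ of modulus at most $2R$ such that, for every $z\in\C$ with $1\leq|z|\leq N$, fewer than $J/2$ indices $l$ satisfy $\psi(\xi_lz)\leq1/(4L)$.
\end{lemma}

{\bf Proof}: Let $\xi$ be uniformly distributed in the square $[-R,R]^2\subset\C$, and fix $z$ with $|z|\geq1/2$. The Fej\'er kernel
$$\Phi(\theta)=\sum_{|h|<L}\Big(1-\frac{|h|}{L}\Big)e^{2\pi ih\theta}=\frac{\sin^2\pi L\theta}{L\sin^2\pi\theta}$$
is non-negative, and it is at least $4L/\pi^2$ within distance $1/(2L)$ of $\Z$. By expanding the product we get
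$$\prod_{|\alpha|\leq D}\Phi\big(\re(\lambda^\alpha\xi z)\big)=1+\sum_{P\in{\cal F}(D,L)}\gamma_P\,e^{2\pi i\re(\xi P(\lambda)z)},\qquad0\leq\gamma_P\leq1 .$$
As $|P(\lambda)z|\geq\eta/2$, the real or the imaginary part of $P(\lambda)z$ has absolute value at least $\eta/3$. So the expectation of each exponential has absolute value at most $3/(2\pi R\eta)\leq1/(2R\eta)$. There are fewer than $(2L)^M=R\eta$ terms, and the product has expectation at most $3/2$. Therefore
$$\Pr\Big(\psi(\xi z)\leq\frac1{2L}\Big)\leq\frac32\Big(\frac{\pi^2}{4L}\Big)^M\leq\Big(\frac5L\Big)^M .$$

Choose $\xi_1,\dots,\xi_J$ independently in this way. Call $z$ {\it bad} if $\psi(\xi_lz)\leq1/(2L)$ for at least $J/2$ indices. Since $M\geq2$ and $L\geq100$, a fixed $z$ with $|z|\geq1/2$ is bad with probability at most
$$2^J(5/L)^{MJ/2}\leq(10/L)^{MJ/2}\leq L^{-MJ/4}.$$
Put $\sigma=1/(8L\Lambda R)$. The number of points $z'\in\sigma\Z[i]$ with $1/2\leq|z'|\leq2N$ is at most
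$$(5N/\sigma)^2=1600\,L^2(2L)^{2M}(N\Lambda/\eta)^2<L^{5M}(N\Lambda/\eta)^2\leq L^{MJ/4}.$$
Hence for some choice of the $\xi_l$ none of these points is bad. Every $z$ with $1\leq|z|\leq N$ is within distance $\sigma$ of such a point $z'$, and
$$\psi(\xi_lz')\leq\psi(\xi_lz)+2R\Lambda\sigma=\psi(\xi_lz)+1/(4L).$$
If the conclusion failed for $z$, then $z'$ would be bad. \qed

\begin{lemma}\label{lemma:coloring}
There is $\rho>0$, independent of $N$, such that $\C$ has a coloring which is $(N,\rho)$-good for $\lambda$ and whose number of colors $c$ satisfies
$$\log c\leq\kappa\big(8\log(N\Lambda/\eta)+21M\log L\big)+15M\log L,\qquad\text{where }\kappa=\frac{\log(2s+2)}{\log L}+\frac{14s}{D}.$$
\end{lemma}

{\bf Proof}: Put $\delta=1/(32B^{10}L^2)$ and $\rho=\delta/(2R\Lambda)$. Take $\xi_1,\dots,\xi_J$ from Lemma \ref{lemma:random}. We give $\R^J$ the Euclidean norm with $|v|^2=\frac1J\sum_lv_l^2$. For $x\in\C$ define a linear map $V_x:\Pol_D\to\R^J$ by letting $V_x(t^\alpha)_l$ be the fractional part of $\re(\xi_l\lambda^\alpha x)$. Then $|V_x(P)_l|\leq\|P\|$ for all $P$. If $P$ has integer coefficients, then
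\begin{equation}\label{eq:mod}
V_x(P)_l\equiv\re\big(\xi_lP(\lambda)x\big)\pmod 1 .
\end{equation}
The color of $x$ is the list of the following integers:
\begin{itemize}
\item[(a)] $\lfloor(2s+2)\,V_x(t^\alpha)_l\rfloor$, for all $l$ and all $|\alpha|\leq D$;
\item[(b)] $\lfloor V_x(Q_\nu)_l/\delta\rfloor$, for all $l$ and all $\nu>M'$;
\item[(c)] $\lfloor|V_x(Q_\nu)|^2/\delta\rfloor$, for all $\nu\leq M'$.
\end{itemize}
An entry of type (b) takes at most $3B/\delta\leq L^{14}$ values, and an entry of type (c) at most $2B^2/\delta\leq L^{15}$ values. So, by (\ref{eq:boundary}),
$$\log c\leq JM\log(2s+2)+14J(M-M')\log L+15M\log L\leq\kappa JM\log L+15M\log L .$$
By the definition of $J$, this gives the stated bound.

Now let $y,x_0,\dots,x_s$ have the same color, with $|y-\sum_j\lambda_jx_j|\leq\rho$. We apply Lemma \ref{lemma:linear} to $U=V_y$ and $U_j=V_{x_j}$. Its first assumption is clear, the third follows from (b), and the fourth from (c).

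For the second assumption, let $|\alpha|<D$ and let $v$ be the $l$-th coordinate of $\sum_jW_j(t_jt^\alpha)$. By (a) we have $|W_j(P)_l|\leq\|P\|/(2s+2)$ for every $P$, so $|v|\leq(2s+1)/(2s+2)$. By (\ref{eq:mod}), $v$ is congruent modulo $1$ to
$$v'=\re\Big(\xi_l\lambda^\alpha\Big(\sum_j\lambda_jx_j-y\Big)\Big),\qquad\text{and }|v'|\leq2R\Lambda\rho=\delta<\frac1{2s+2}.$$
Thus $v-v'$ is an integer of absolute value less than $1$. So $v=v'$ and $|v|\leq\delta$, as required.

Fix $j$. Lemma \ref{lemma:linear} gives
$$\frac1J\sum_{l=1}^J\sum_{|\alpha|\leq D}W_j(t^\alpha)_l^{\,2}\leq B^{10}\delta=\frac1{32L^2}.$$
Hence for at least $J/2$ indices $l$ we have $|W_j(t^\alpha)_l|\leq1/(4L)$ for all $\alpha$. By (\ref{eq:mod}), these indices satisfy $\psi(\xi_l(x_j-y))\leq1/(4L)$. Lemma \ref{lemma:random} shows that $|x_j-y|\notin[1,N]$. \qed

\begin{theo}\label{th:generic}
For every $s\geq1$ and $\eps>0$ there is a non-zero polynomial $F\in\Z[t_1,\dots,t_s]$ with the following property. If $\lambda\in\C^s$ and $F(\lambda)\neq0$, then there is $\rho>0$ such that, for all large $N$, some coloring of $\C$ with at most $N^\eps$ colors is $(N,\rho)$-good for $\lambda$.
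\end{theo}

{\bf Proof}: Choose first $D$, then $B$, and then $L$, so that $8\kappa<\eps$. Let $F$ be the product of the polynomials in ${\cal F}(D,L)$. If $F(\lambda)\neq0$ then $\eta>0$, and Lemma \ref{lemma:coloring} gives $\log c\leq8\kappa\log N+O(1)$, with a constant independent of $N$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Triangles and other planar sets}\label{sec:triangles}

We identify the plane with $\C$. The {\bf shape} of an ordered triple of distinct points $x_0,x_1,y$ is $\lambda=(y-x_0)/(x_1-x_0)$. It satisfies $y=(1-\lambda)x_0+\lambda x_1$, so we are in the case $s=1$. A polynomial in one variable has finitely many roots, and this will give the finiteness of the set of exceptions.

For a finite set $A\subset\C$, let $\col(A,N)$ be the least number of colors in a coloring of the plane in which no similar copy of $A$, or of its mirror image, with diameter in $[1,N]$ is monochromatic.

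\begin{theo}\label{th:plane}
Let $0<\eps\leq1$ and $D=\lceil250/\eps\rceil$. Let $E_\eps$ be the finite set of complex roots of the non-zero integer polynomials of degree at most $D$ with coefficients of absolute value less than $12^D$. If a finite set $A\subset\C$ with $|A|\geq3$ is not similar to a subset of $E_\eps$, then
$$\col(A,N)\leq N^\eps\quad\text{for all large }N .$$
Consequently this inequality holds for all but finitely many similarity classes of finite planar sets with at least three points.
\end{theo}

{\bf Proof}: We first make the choices of Section \ref{sec:linear} explicit for $s=1$ and any $D\geq2$. Here $M=D+1$ and $M'=D$. Take $\tau_\nu=\nu/(D+1)$ and $Q_{D+1}=\prod_\nu(t-\tau_\nu)$. Then $\|Q_{D+1}\|\leq2^D$, and for $\nu\leq D$ Lagrange's formula gives
$$\|Q_\nu\|\leq\frac{2^{D-1}(D+1)^{D-1}}{(\nu-1)!\,(D-\nu)!}\leq4^{D-1}\frac{(D+1)^{D-1}}{(D-1)!}\leq4^{D-1}e^{D+1}\leq12^D .$$
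The number $b_{D+1}(P)$ is the coefficient of $t^D$ in $P$, so $|b_\nu(P)|\leq\|P\|$ for every $\nu$. Hence $B=12^D$ is admissible. We take $L=12^D$, which gives $\kappa\leq15/D$.

Apply a similarity so that $A$ has diameter $1$ and contains $0$ and $1$. By assumption there is $\lambda\in A\setminus E_\eps$, and for this $\lambda$ we have $\eta>0$. Let $\chi$ be the $(2N,\rho)$-good coloring from Lemma \ref{lemma:coloring}, and give the point $x$ the color
\begin{equation}\label{eq:mirror}
\big(\chi(2x),\ \chi(2\bar x)\big).
\end{equation}
This uses $O(N^{240/D})$ colors, which is at most $N^\eps$ for large $N$.

Consider a copy $a+bA$ with $1\leq|b|\leq N$. Its double contains $x_0=2a$, $x_1=2a+2b$ and $y=2a+2b\lambda=(1-\lambda)x_0+\lambda x_1$. Both distances $|x_j-y|$ are at most $2N$, and one of them is at least $|b|\geq1$. So $\chi$ is not constant on these three points. The conjugate of a copy of the mirror image is a copy of $A$, so the second entry of (\ref{eq:mirror}) excludes those copies. \qed

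\begin{cor}\label{cor:grid}
Let $\eps>0$ and $K>0$.
\begin{enumerate}
\item All but finitely many similarity classes of finite sets $A\subset\R^2$ with $|A|\geq3$ satisfy $r(A,m)\geq m^{2-\eps}$ for all large $m$.
\item All but finitely many similarity classes of finite sets $A\subset\Z^2$ with $|A|\geq3$ satisfy $\Sigma(A,c)\geq c^K$ for all large $c$.
\end{enumerate}
Both statements remain true if mirror images count as similar copies.
\end{cor}

{\bf Proof}: A copy of $A$ in $S_m$ has diameter in $[1,2m]$. Apply Theorem \ref{th:plane} with some $\eps'<\min(1,\eps,1/K)$. For large $m$ it colors $S_m$ with at most $(2m)^{\eps'}$ colors and no monochromatic copy. The largest color class proves the first claim. Taking $m=\lceil c^K\rceil$ proves the second. \qed

\medskip
The same proof works for the triangular grids considered in \cite{DP}. If three points of $A$ have a transcendental shape, then Theorem \ref{th:plane} applies for every $\eps$, and $\col(A,N)=N^{o(1)}$. For most triangles there is an explicit rate.

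\begin{theo}\label{th:ae}
For Lebesgue almost every $\lambda\in\C$ there is a constant $C$ such that
$$\col(\{0,1,\lambda\},N)\leq\exp\big(C(\log N)^{2/3}\big)\quad\text{for all large }N .$$
\end{theo}

{\bf Proof}: Let $L=12^D$. Suppose that $|P(\lambda)|<(2L)^{-D(D+1)}$ for some $P\in{\cal F}(D,L)$. The leading coefficient of $P$ is a non-zero integer, so $\lambda$ is within distance $(2L)^{-(D+1)}$ of a root of $P$. There are at most $D(2L)^{D+1}$ such roots in all, so these $\lambda$ form a set of area at most $\pi D(2L)^{-(D+1)}$. These areas have a finite sum over $D$.

By the Borel--Cantelli lemma, almost every $\lambda$ has $\eta>0$ and $\log(1/\eta)=O(D^3)$ for all large $D$. Take $D=\lceil(\log N)^{1/3}\rceil$. Since $\kappa\leq15/D$, $\log\Lambda=O(D)$ and $M\log L=O(D^2)$, Lemma \ref{lemma:coloring} gives a $(2N,\rho)$-good coloring with $\exp(O(D^2))$ colors. In any triangle, each vertex is at distance at least half the diameter from another vertex. So the coloring (\ref{eq:mirror}) works as before. \qed

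%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Lattice triangles and rectangles}\label{sec:rect}

For lattice triangles the same idea can be carried out with digits, and it gives a much better constant. A triangle in $\Z[i]$ is {\bf primitive} if its side vectors have no common divisor in $\Z[i]$ other than units. After a translation and a division by the greatest common divisor, every lattice triangle becomes primitive. In this section similarities preserve orientation, as in the definition of $\Sigma$.

\begin{theo}\label{th:explicit}
Let $A\subset\Z[i]$ be a non-degenerate primitive triangle of diameter $\Delta$, and let $H=\Delta^2$. Then
$$r(A,m)\geq m^{2\log\lceil H/2\rceil/\log H}\,e^{-O(\sqrt{\log m})},$$
where the implied constant depends on $A$. Consequently $\Sigma(A,c)\geq c^{\log_2\Delta-o(1)}$ as $c\to\infty$.
\end{theo}

{\bf Proof}: We may assume that $A=\{0,v,u\}$, with $u,v$ coprime and $|v|\leq|u|=\Delta$. Note that $H\geq2$. Put $\lambda=u/v$. The polynomial $f=(vt-u)(\bar vt-\bar u)$ has integer coefficients. It is primitive by Gauss's lemma over $\Z[i]$, and it is irreducible over $\Q$ because $\lambda\notin\R$. So $f$ divides, in $\Z[t]$, every integer polynomial which vanishes at $\lambda$. The lowest non-zero coefficient of such a polynomial is then a multiple of $f(0)=H$. We have shown:
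\begin{quote}
$(*)$ An integer polynomial which vanishes at $\lambda$, and whose coefficients have absolute value less than $H$, is zero.
\end{quote}

Let $g=\lceil H/2\rceil$, so that $2(g-1)<H$. For an integer $d\geq1$, consider the $g^{d^2}$ polynomials
$$X(t)=\sum_{l=0}^{d-1}t^{l(d+1)}X_l(t),$$
where each $X_l$ has degree less than $d$ and coefficients in $\{0,\dots,g-1\}$. To $X$ we associate a lattice point and a vector:
$$p(X)=v^{d(d+1)}X(\lambda)\in\Z[i],\qquad q(X)=\big(H^{d-1}X_l(1/H)\big)_{l<d}\in\{0,\dots,H^d-1\}^d .$$
The map $p$ is injective by $(*)$, and $q$ is injective by the uniqueness of expansions in base $H$. The sum of the squares of the coordinates of $q(X)$ takes at most $dH^{2d}$ values. Let $\cal X$ be a family of at least $g^{d^2}/(dH^{2d})$ polynomials on which this sum is constant.

Suppose that $X,Y,Z\in{\cal X}$ and $p(Z)-p(X)=\lambda(p(Y)-p(X))$. The polynomial $Z-X-t(Y-X)$ vanishes at $\lambda$ and has coefficients of absolute value at most $2(g-1)$. By $(*)$ it is zero. Different blocks $l$ still occupy different degrees after multiplication by $t$, so $Z_l=(1-t)X_l+tY_l$ for every $l$. Substituting $t=1/H$ gives
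$$q(Z)=(1-1/H)\,q(X)+(1/H)\,q(Y).$$
These three vectors have the same length. By (\ref{eq:convex}) they coincide, and $X=Y=Z$. Hence $p({\cal X})$ contains no similar copy of $A$.

We have $|p(X)|\leq d^2gH^{d(d+1)/2}$. Take the largest $d$ with $2d^2gH^{d(d+1)/2}+1\leq m$. Then a translate $T$ of $p({\cal X})$ lies in $S_m$, and $d^2=2\log m/\log H-O(\sqrt{\log m})$. This proves the bound for $r(A,m)$.

As $g\geq H/2$, we have $m^2/|T|\leq m^{1/\log_2\Delta+o(1)}$. The translate of $T$ by a random vector in $\{1-m,\dots,m-1\}^2$ contains a given point of $S_m$ with probability at least $|T|/(4m^2)$. By the union bound, some $\lfloor8m^2\log m/|T|\rfloor+1$ translates cover $S_m$. Color each point by the first translate which contains it. This coloring has at most $m^{1/\log_2\Delta+o(1)}$ colors and no monochromatic copy of $A$, which gives the bound for $\Sigma(A,c)$. \qed

\begin{cor}\label{cor:rect}
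For every fixed $k\geq2$,
$$r(R_k,m)\geq m^{2-1/\log_2k-o(1)}\qquad\text{and}\qquad\Sigma(R_k,c)\geq c^{\log_2k-o(1)} .$$
\end{cor}

{\bf Proof}: The rectangle $R_k$ contains the primitive triangle $\{0,1,ki\}$, whose diameter is $\sqrt{k^2+1}$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Lower bounds in higher dimensions and for linear equations}\label{sec:higher}

Any $n+2$ points of $\R^n$ satisfy an affine relation, and every similarity preserves it. So Theorem \ref{th:generic} applies in all dimensions. The exceptions now lie on a hypersurface. We count them with the standard fact that a non-zero polynomial of degree $e$ vanishes on at most a fraction $e/h$ of a grid with $h$ points on each side.

\begin{theo}\label{th:higher}
Fix $n\geq1$, $k\geq n+2$ and $K>0$. All but a fraction $O(1/h)$ of the $k$-point sets $A\subset\{0,\dots,h-1\}^n$ satisfy $\Sigma(A,c)\geq c^K$ for all large $c$. The implied constant depends on $n$, $k$ and $K$.
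\end{theo}

{\bf Proof}: Take $F$ from Theorem \ref{th:generic} with $s=n$ and $\eps=1/(2nK)$. Write $A=\{a_0,\dots,a_{k-1}\}$ and $\Omega=\det(a_1-a_0,\dots,a_n-a_0)$. If $\Omega\neq0$, then $a_{n+1}=\sum_{j=0}^n\lambda_ja_j$ for unique real $\lambda_j$ with sum $1$. By Cramer's rule,
$$G=\Omega^{1+\deg F}F(\lambda_1,\dots,\lambda_n)$$
is a polynomial in the coordinates of the points, and it is divisible by $\Omega$. It is non-zero, because it equals $F(a_{n+1})$ when $a_0=0$ and $a_1,\dots,a_n$ is the standard basis. So $G\neq0$ for all but a fraction $O(1/h)$ of the sets.

For such a set and large $m$, let $\chi$ be an $(m,\rho)$-good coloring with at most $m^\eps$ colors. Color a point of $\{0,\dots,m-1\}^n$ by the list of the $\chi$-colors of its coordinates. In a monochromatic copy of $A$, the images of $a_0,\dots,a_{n+1}$ would satisfy the affine relation in each coordinate. Since the coordinates are integers and $\chi$ is good, these images would all be equal, which is impossible. For $m=\lceil c^K\rceil$ and large $c$ we have used at most $m^{n\eps}\leq c$ colors. \qed

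\begin{theo}\label{th:eq}
Fix $k\geq3$ and $\eps>0$. Consider the equations
$$a_1x_1+\dots+a_kx_k=0,\qquad a_j\in\Z,\quad|a_j|\leq h,\quad a_1+\dots+a_k=0 .$$
All but a fraction $O(1/h)$ of them have the following property: for all large $N$, some subset of $\{1,\dots,N\}$ with at least $N^{1-\eps}$ elements contains only the solutions with $x_1=\dots=x_k$. The implied constant depends on $k$ and $\eps$.
\end{theo}

{\bf Proof}: Take $F$ from Theorem \ref{th:generic} with $s=k-2$. An equation is determined by $a_2,\dots,a_k$, and the number of equations has order $h^{k-1}$. The expression
$$a_k^{1+\deg F}F(-a_2/a_k,\dots,-a_{k-1}/a_k)$$
is a non-zero polynomial in $a_2,\dots,a_k$, so it vanishes for $O(h^{k-2})$ equations. Every other equation can be written as $x_k=\sum_{j=0}^s\lambda_jx_{j+1}$, with $\lambda_j=-a_{j+1}/a_k$ and $F(\lambda)\neq0$. Take the largest color class in $\{1,\dots,N\}$ of the coloring from Theorem \ref{th:generic}. \qed

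%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Implications in discrete geometry}

Falconer \cite{Fa} and Maga \cite{Ma} constructed compact planar sets of Hausdorff dimension $2$ without an exact similar copy of a given triangle. Our colorings also exclude approximate solutions. So they give self-similar sets which avoid a whole neighborhood of a shape. A passage of this kind from finite sets to fractals was used for arithmetic progressions by Fraser, Shmerkin and Yavicoli \cite{FSY}.

\begin{cor}\label{cor:fractal}
Let $\eps>0$. For all but finitely many $\lambda\in\C$ there are $\gamma>0$ and a compact self-similar set $Y\subset\C$ of Hausdorff dimension greater than $2-\eps$, such that the shape of any three distinct points of $Y$ is at distance at least $\gamma$ from both $\lambda$ and $\bar\lambda$.
\end{cor}

{\bf Proof}: Apply Theorem \ref{th:generic} with $s=1$ and $\eps/3$, and exclude the roots of $F$. For large $m$ let $\chi$ be the resulting $(2m,\rho)$-good coloring. Let $T\subset S_m$ be the largest class of the coloring $x\mapsto(\chi(x),\chi(\bar x))$. Then $|T|\geq m^2/(2m)^{2\eps/3}$. If $x_0,x_1,y\in T$ are not all equal and $\mu\in\{\lambda,\bar\lambda\}$, then
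$$|y-x_0-\mu(x_1-x_0)|>\rho .$$
Fix an integer $q\geq(3+2|\lambda|)/\rho$, which does not depend on $m$, and put $b=qm$. Define
$$Y=\Big\{\sum_{l\geq1}d_l\,b^{-l}\ \Big|\ d_l\in qT\Big\}\subset[0,1]^2 .$$
This self-similar set satisfies the open set condition, so its dimension is $\log|T|/\log b$, see \cite{Hu}. For large $m$ this is greater than $2-\eps$.

Take distinct $x_0,x_1,y\in Y$, and let $l$ be the first place where their digits are not all equal. Subtract the common initial part and multiply by $b^l$. This does not change the shape. Each point is now the sum of its $l$-th digit and an element of $[0,1]^2$. Therefore
$$|y-x_0-\mu(x_1-x_0)|>q\rho-\sqrt2\,(1+|\lambda|)\geq1,\qquad|x_1-x_0|\leq2b .$$
So we can take $\gamma=1/(2b)$. \qed

\medskip
The situation in space is different. Iosevich and Magyar \cite{IM} proved that for triangles which are uniformly far from flat there is a single threshold below $3$, such that every compact subset of $\R^3$ of larger dimension contains similar copies of all of them. By Corollary \ref{cor:fractal}, in the plane no infinite family of triangle shapes has a common threshold below $2$, even for self-similar sets and approximate copies.

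\end{document}
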